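# The limiting distribution of local minimizers in order-value parameter estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A model with $n$ parameters can be fitted to $m$ observations with outliers by minimizing the $p$th smallest squared residual. Local methods for this order-value problem return stationary points or local minimizers. In this paper, the location of the strict local minimizers is determined for fixed $n$, as $m\to\infty$ and $p/m\to\tau\in(0,1)$. The model may be nonlinear, but it must be smooth, tame (o-minimal) and generically identifiable. The data need not be random. They must be in general position, and their empirical distributions must converge to a law with integrable model gradients and a positive, bounded, continuous response density. The number of strict local minimizers in any bounded box inside the feasible set, divided by $m^n$, then converges to the integral of an explicit density, which is positive almost everywhere. Local minimizers therefore fill the parameter space, and no necessary condition for local optimality can single out the true parameters. The proof rests on an exact counting identity.

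**Keywords:** Order-value optimization, local minimizers, optimality conditions, least quantile of squares, equidistribution.

**Mathematics Subject Classification:** 90C26, 90C30, 62F35, 52C45, 60D05.

## 1 Introduction

The order-value function $f$ of order $p$ assigns to $x$ the $p$th smallest of the numbers $f_1(x),\dots,f_m(x)$; see [3]. If each $f_i$ is the squared residual of an observation, its minimizers are the least quantile of squares estimates [5, 17]. For linear models, the global minimizer of the median is consistent under standard conditions [12].

In [3], a descent method for minimizing $f$ was proposed, and stronger optimality conditions were derived in [4]. In [2], Álvarez and Birgin introduced an approximate optimality condition $C(\delta,\epsilon)$ and a regularized method that attains it with a complexity guarantee. They applied the method to fitting problems with up to $10^6$ observations. This raises a question. As $m$ grows, where are the points that satisfy such a condition, and would a stronger local condition bring them close to the true parameters?

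For linear models, the total number of local minimizers is known. They are Chebyshev fits to $n+1$ observations (see also [18]), and in [13] they were counted exactly in the case of the median. Related counts for hyperplane arrangements and LP-type problems were given in [7, 9]. These counts rely on convexity and do not locate the minimizers. In [16], expected numbers of critical points were computed for the $k$th nearest neighbor distance to a Poisson process. Spurious minima of empirical quantiles motivated the smoothing in [15], and the inconsistency of resampling algorithms for robust regression was studied in [10].

This paper gives what is, to our knowledge, the first limit law for the positions of the local minimizers. Under the model and data assumptions of Sections 2 and 3, we prove that
$$
m^{-n}\,\#\{\text{strict local minimizers of } f \text{ in } B\}\longrightarrow\int_B\rho_\tau(x)\,dx>0
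$$
for every bounded open box $B$ whose closure is interior to the feasible set. The density $\rho_\tau$ is explicit, and the error is $O_P(m^{-1/2})$ for independent samples with a compact design and $p=\tau m+O(\sqrt m)$. We also show that, for fixed $\delta>0$, the condition $C(\delta,0)$ eventually holds at every point of any compact set on which the model is identifiable.

The limit holds for each single order $p$ and for deterministic data. This is not evident, because replacing one observation can change which functions are active throughout the box. Indeed, the number of all kinks of $f$ can grow faster than $m^n$, even for affine functions of one variable [19]. The reason for the regularity of the minimizers is an identity that expresses their number through the endpoints of certain curves. It borrows the signed count of facets met by a line from [21], and for affine functions of one variable it is a form of the chain argument in [1].

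The paper proceeds as follows. Section 2 describes the problem and its local minimizers. Section 3 contains the identity, the limit theorem and their consequences. Section 4 gives examples, and Section 5 collects final remarks.

**Notation.** Norms are Euclidean. We write $\mathbf 1[\cdot]$ for an indicator, $\operatorname{vol}$ for Lebesgue measure, and $P^k$ for the $k$-fold product of a measure $P$.

## 2 The fitting problem and its local minimizers

Let $\Omega\subseteq\mathbb R^n$ be a box, possibly unbounded, with interior $X$. Given a model $y(t,x)$, with $t\in\mathcal T\subseteq\mathbb R^\ell$, and observations $\xi_i=(t_i,y_i)$, we define
$$
r_i(x)=y(t_i,x)-y_i,\qquad f_i(x)=\tfrac12r_i(x)^2,\qquad i=1,\dots,m.
$$
For $n<p\le m$, let $f(x)$ be the $p$th smallest of the $f_i(x)$. We consider the problem
$$
\text{Minimize } f(x)\text{ subject to }x\in\Omega. \tag{1}
$$
Let $I(x,\delta)=\{i: |f_i(x)-f(x)|\le\delta\}$. At $x\in X$, the condition $C(\delta,\epsilon)$ of [2] says that some convex combination of the gradients $\nabla f_i(x)$, $i\in I(x,\delta)$, has norm at most $\epsilon$. We denote by $M$ the set of strict local minimizers of (1) in $X$. Throughout, $B$ is an open box whose closure is a compact subset of $X$.

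**Assumption A1.** *The model $y$ and its gradient $\nabla y$ with respect to $x$ are continuous on $\mathcal T\times X$, and $y$ is definable in an o-minimal structure over the reals.*

Any formula built from arithmetic operations, exponentials and logarithms is definable [22]. This includes the three models fitted in [2]. We use two facts from [8]. First, the members of a definable family of sets have a uniformly bounded number of connected components, each of them definable. Second, a bounded definable function on an interval has limits at the endpoints.

**Definition 2.1.** *A pair $(x,u)\in X\times(0,\infty)$ is a vertex if $|r_i(x)|=u$ for at least $n+1$ indices $i$, which are called active. The signed gradient of an active index is $v_i=s_i\nabla y(t_i,x)$, where $s_i=\operatorname{sign}r_i(x)$. The vertex is balanced if $0$ is in the convex hull of its signed gradients. Its order is $\#\{i:|r_i(x)|\le u\}$.*

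**Assumption A2.** *At most $n$ residuals vanish at any point of $X$. Every vertex has exactly $n+1$ active indices. Their signed gradients are affinely independent, and any $n$ of them are linearly independent.*

For a list $\mathbf t=(t_j)$ of design points and a list $s=(s_j)$ of signs, put
$$
\Phi_{\mathbf t,s}(x,u)=\big(y(t_j,x)-s_ju\big)_j .
$$
The equations $r_j(x)=s_ju$ then read $\Phi_{\mathbf t,s}(x,u)=(y_j)_j$. For lists of length $n+1$,
$$
|\det\Phi_{\mathbf t,s}'(x,u)|=n!\operatorname{vol}(\Delta),\qquad \Delta=\operatorname{conv}\{s_j\nabla y(t_j,x)\}. \tag{2}
$$
Under Assumption A2, vertices are thus regular solutions of such systems. By compactness, only finitely many of them have $x\in\bar B$. The next lemma shows that the assumption is generic.

**Lemma 2.1.** *Let Assumption A1 hold, and suppose that, for any $n$ distinct indices, the vectors $\nabla y(t_i,x)$ are linearly independent for almost every $x\in X$. Then Assumption A2 holds for almost every $(y_1,\dots,y_m)$.*

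*Proof.* If $n+1$ residuals vanish at a point, or if $n+2$ indices are active at a vertex, the corresponding responses lie in the image of a $C^1$ map into a space of higher dimension. Affine dependence at a vertex makes the responses a critical value of some $\Phi_{\mathbf t,s}$, by (2). Linear dependence of $n$ signed gradients puts them in the image of a null set under some $\Phi_{\mathbf t,s}$. All these sets are null, the second by Sard's theorem. □

**Lemma 2.2.** *Under Assumptions A1 and A2, the following hold.*

*(a) If $(x,u)$ is a balanced vertex of order $p$, then $x\in M$.*

*(b) Every local minimizer $x\in X$ with $|I(x,0)|=n+1$ arises as in (a).*

*(c) Every other (strict) local minimizer $x\in X$ is a (strict) local minimizer of $\max_{i\in S}f_i$ for some $S\subseteq I(x,0)$ with $1\le|S|\le n$. The vectors $\nabla y(t_i,x)$, $i\in S$, are linearly dependent.*

*Proof.* Since $p>n$, we have $f(x)>0$. Let $b$ be the number of indices with $f_i(x)<f(x)$. Near $x$,
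$$
f=\min\Big\{\max_{i\in S}f_i : S\subseteq I(x,0),\ |S|=p-b\Big\}. \tag{3}
$$
In case (a), the only set in (3) is $I(x,0)$. By Assumption A2, the origin is interior to the convex hull of its gradients, so $x$ is a strict local minimizer.

Conversely, all the maxima in (3) agree at $x$. A (strict) local minimizer of $f$ is therefore a (strict) local minimizer of each of them, and $0\in\operatorname{conv}\{v_i:i\in S\}$ for each $S$ in (3). This gives (c). If $|I(x,0)|=n+1$, Assumption A2 forces $|S|=n+1$, which gives (b). □

## 3 Counting and convergence

Let $N_p(B)$ be the number of balanced vertices of order $p$ with $x\in B$. We first derive an exact formula for $N_p(B)$. We then find the limit of its average over many values of $p$, and use the formula to remove the average.

Fix a vector $d\neq0$ that is not a linear combination of $n-1$ signed gradients of any vertex. Almost every $d$ qualifies. For a set $S$ of $n$ indices and signs $(s_i)_{i\in S}$, consider the pairs $(x,u)\in B\times(0,\infty)$ such that

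- $r_i(x)=s_iu$ for all $i\in S$;
- the vectors $v_i=s_i\nabla y(t_i,x)$, $i\in S$, are linearly independent;
- $d$ is a combination of these vectors with positive coefficients.

We call the connected components of this set the *arcs of $S$*. They depend only on $B$, $d$ and the $n$ observations in $S$.

By the implicit function theorem, an arc is the graph of a $C^1$ function $x(u)$ on a bounded open interval, with
$$
v_i^Tx'(u)=1\quad\text{for all } i\in S. \tag{4}
$$
By definability, each arc $\alpha$ has a lower end $e^-(\alpha)$ and an upper end $e^+(\alpha)$ in $\bar B\times[0,\infty)$. The count
$$
c(u)=\#\{j:|r_j(x(u))|\le u\}
$$
changes only at vertices. It therefore has constant values $c^-(\alpha)$ and $c^+(\alpha)$ near the two ends.

**Theorem 3.1.** *Under Assumptions A1 and A2,*
$$
N_p(B)=\sum_{|S|=n}\ \sum_{\alpha\text{ arc of }S}\Big(\mathbf 1[c^+(\alpha)\ge p]-\mathbf 1[c^-(\alpha)\ge p]\Big). \tag{5}
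$$

*Proof.* Consider a vertex of order $p'$ on an arc of $S$. Let $j\notin S$ be its remaining active index, and let $w=x'(u)$. The derivative of $u-|r_j(x(u))|$ at the vertex is $1-v_j^Tw$, which is nonzero by (4) and affine independence. As $u$ increases, $c$ passes from $p'-1$ to $p'$ if $v_j^Tw<1$, and from $p'$ to $p'-1$ if $v_j^Tw>1$.

Hence the term of $\alpha$ in (5) is the sum of $\operatorname{sign}(1-v_j^Tw)$ over the vertices of order $p$ on $\alpha$. We regroup these signs by vertex.

Fix a vertex of order $p$ with $x\in B$, and let $\Delta$ be the simplex of its signed gradients. The vertex lies on an arc of a subset $S$ of its active indices exactly when the ray $\{\lambda d:\lambda>0\}$ meets the relative interior of the facet $\operatorname{conv}\{v_i:i\in S\}$.

By (4), this facet lies in the hyperplane $\{v:v^Tw=1\}$, and $d^Tw>0$. If $v_j^Tw<1$, then $\Delta$ lies in $\{v:v^Tw\le1\}$, and the ray leaves $\Delta$ through the facet. If $v_j^Tw>1$, the ray enters $\Delta$ through the facet. The total contribution of the vertex is thus the number of exits minus the number of entries.

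The ray meets no smaller face of $\Delta$, it does not start on the boundary of $\Delta$, and it is eventually outside $\Delta$. The contribution is therefore $1$ if $0\in\Delta$, and $0$ otherwise. □

From now on, $\kappa$ is a constant that bounds, for all possible observations, each of the following:

- the number of arcs of $n$ observations;
- the total number, over all signs, of regular solutions of the systems $\Phi_{\mathbf t,s}(x,u)=(y_j)_j$ formed from $n+1$ observations;
- the number of strict local minimizers of a maximum of at most $n$ functions $f_i$.

The sets in the last two items are countable and definable, hence finite. So $\kappa$ exists by Assumption A1.

We now consider one data set for each $m$, and we denote its empirical distribution on $\mathcal T\times\mathbb R$ by $P_m$. Assumption A2 is understood to hold for each data set. No relation between different data sets is required beyond the following.

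**Assumption A3.** *$P(dt,dz)=h(t,z)\,dz\,\pi(dt)$ is a probability measure with marginal $\pi$, where $h$ is positive, bounded, and continuous in $z$. For each compact $K\subset X$, the function $\sup_{x\in K}\|\nabla y(t,x)\|$ is $\pi$-integrable. For $(\pi^n\otimes\operatorname{vol})$-almost every $(t_1,\dots,t_n,x)$, the vectors $\nabla y(t_1,x),\dots,\nabla y(t_n,x)$ are linearly independent.*

**Assumption A4.** *$P_m$ converges weakly to $P$.*

The last part of Assumption A3 is the identifiability condition. The law $P$ may contain any proportion of outliers. For an independent sample from $P$, Assumption A4 holds almost surely, and so does Assumption A2, by Lemma 2.1.

For $u\ge0$, let $F(x,u)=P\{|y(t,x)-z|\le u\}$, and define $F_m$ in the same way from $P_m$. By dominated convergence, $F$ is $C^1$ and $g=\partial F/\partial u$ is positive. The quantile $q_\tau(x)$ defined by $F(x,q_\tau(x))=\tau$ is thus $C^1$ on $X\times(0,1)$.

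If $(x_m,u_m)\to(x,u)$, the portmanteau theorem gives $F_m(x_m,u_m)\to F(x,u)$. Together with monotonicity in $u$, this yields
$$
\varepsilon_m\equiv\sup_{x\in\bar B,\ u\ge0}|F_m(x,u)-F(x,u)|+\frac{n+1}{m}\longrightarrow0. \tag{6}
$$
In particular, $f\to q_\tau^2/2$ uniformly on compact subsets of $X$ when $p/m\to\tau$.

**Definition 3.1.** *Let $\gamma_{x,u}$ be the measure on $\mathbb R^n$, of total mass $g(x,u)$, given by*
$$
\gamma_{x,u}(A)=\sum_{s=\pm1}\int\mathbf 1[s\nabla y(t,x)\in A]\;h\big(t,y(t,x)-su\big)\,\pi(dt).
$$
*With $\Delta=\operatorname{conv}\{v_0,\dots,v_n\}$, we define*
$$
J(x,u)=\frac1{n+1}\int\operatorname{vol}(\Delta)\,\mathbf 1[0\in\Delta]\;\gamma_{x,u}^{\,n+1}(dv_0,\dots,dv_n),\qquad
\rho_\tau(x)=\frac{J(x,q_\tau(x))}{g(x,q_\tau(x))}. \tag{7}
$$

Since $\operatorname{vol}(\Delta)\le\sum_j\prod_{i\ne j}\|v_i\|$, the function $J$ is locally bounded and continuous in $u$. Hence $\int_B\rho_\tau$ is continuous in $\tau$.

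Moreover, $\rho_\tau>0$ almost everywhere. For almost every $x$ and almost every $(t_0,\dots,t_n)$, any $n$ of the vectors $\nabla y(t_j,x)$ are independent. The signs of the coefficients of their linear dependence then produce a simplex with $0$ in its interior, and $h$ is positive.

**Lemma 3.1.** *Under Assumptions A1–A4, for $0<\tau_1<\tau_2<1$,*
$$
\lim_{m\to\infty}\frac1{m^{n+1}}\sum_{\tau_1m<p\le\tau_2m}N_p(B)=\int_{\tau_1}^{\tau_2}\!\!\int_B\rho_\tau(x)\,dx\,d\tau. \tag{8}
$$

*Proof.* Let $D=\{(x,u):x\in B,\ \tau_1<F(x,u)<\tau_2\}$. For a list of $n+1$ observations, let $W\le\kappa$ count the triples $(x,u,s)$ such that $(x,u)\in D$ is a regular solution of $\Phi_{\mathbf t,s}(x,u)=(y_j)_j$ and $0\in\Delta$. The number of balanced vertices in $D$ is
$$
\frac{m^{n+1}}{(n+1)!}\int W\,dP_m^{n+1}+O(m^n).
$$

For $\pi^{n+1}$-almost every $\mathbf t$ and almost every list of responses, each solution in $\bar D$ is regular, lies in $D$, and has any $n$ gradients independent. Indeed, the excluded responses are critical values of the maps $\Phi_{\mathbf t,s}$ or images of null sets under them.

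At such a list, $W$ is locally constant, by compactness of $\bar D$ and the inverse function theorem. Thus $W$ is bounded and $P^{n+1}$-almost everywhere continuous, and $\int W\,dP_m^{n+1}\to\int W\,dP^{n+1}$.

The area formula and (2) give
$$
\int W\,dP^{n+1}=(n+1)!\int_DJ(x,u)\,dx\,du .
$$
The substitution $\tau=F(x,u)$ turns $\int_DJ$ into the right-hand side of (8). Finally, the order of a vertex is $mF_m(x,u)$. So (8) follows from (6) and the continuity of its right-hand side in $\tau_1$ and $\tau_2$. □

To remove the average, we show that few arcs end near a prescribed order. For $\mathbf t\in\mathcal T^n$, let $Z(\mathbf t)$ be the union of $\partial B$ and the set of $x\in\bar B$ at which some $n$ of the vectors
$$
\nabla y(t_1,x),\ \dots,\ \nabla y(t_n,x),\ d
$$
are linearly dependent. If an arc of observations with design $\mathbf t$ has an end $(x,u)$ with $u>0$, then $x\in Z(\mathbf t)$. Otherwise the conditions that define the arc would hold at $(x,u)$, and the arc would continue.

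By Assumption A3 and Fubini's theorem, for almost every $d$ the set $Z(\mathbf t)$ is null for $\pi^n$-almost every $\mathbf t$. We fix such a $d$ that also qualifies for Theorem 3.1 in each of the countably many data sets.

Fix $\tau\in(0,1)$. For $0\le\eta<\min\{\tau,1-\tau\}$, let $E_\eta$ be the set of lists of $n$ observations for which there are $x$, $u$ and $s$ with
$$
x\in Z(\mathbf t),\qquad|F(x,u)-\tau|\le\eta,\qquad\Phi_{\mathbf t,s}(x,u)=(y_j)_j .
$$
For the list $\xi_S$ of the observations in $S$, we also define
$$
\Theta(\xi_S)=\sum_{\alpha\text{ arc of }S}\Big(\mathbf 1[F(e^+(\alpha))\ge\tau]-\mathbf 1[F(e^-(\alpha))\ge\tau]\Big).
$$
This number depends neither on $p$ nor on the other observations.

**Lemma 3.2.** *Under Assumptions A1–A4, the following hold.*

*(a) Each $E_\eta$ is closed, and $P^n(E_\eta)\to0$ as $\eta\to0$.*

*(b) If $|p/m-\tau|+\varepsilon_m\le\eta$, then*
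$$
\Big|N_p(B)-\sum_{|S|=n}\Theta(\xi_S)\Big|\le2\kappa\,m^nP_m^n(E_\eta), \tag{9}
$$
$$
0\le|M\cap B|-N_p(B)\le\kappa\,m^nP_m^n(E_\eta)+\kappa\,n\,m^{n-1}. \tag{10}
$$

*Proof.* (a) The pairs $(x,u)$ in the definition of $E_\eta$ range over a compact set, and the conditions are closed. So $E_\eta$ is closed and $\bigcap_{\eta>0}E_\eta=E_0$. For fixed $\mathbf t$, the responses in $E_0$ lie in the images of $Z(\mathbf t)$ under the $C^1$ maps $x\mapsto\Phi_{\mathbf t,s}(x,q_\tau(x))$ into $\mathbb R^n$. These images are null for almost every $\mathbf t$. Hence $P^n(E_0)=0$.

(b) At an end $(x,u)$ of an arc, at most $n+1$ residuals have absolute value $u$. Thus $c^\pm(\alpha)$ differs from $mF_m(e^\pm(\alpha))$ by at most $n+1$.

If $\xi_S\notin E_\eta$, every end $e$ of an arc of $S$ satisfies $|F(e)-\tau|>\eta$; for an end with $u=0$ this holds because $F(e)=0$. The indicators in (5) and in $\Theta(\xi_S)$ then agree. Each of the remaining sets $S$, at most $m^nP_m^n(E_\eta)$ in number, contributes at most $2\kappa$ to the difference. This proves (9).

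By Lemma 2.2, $|M\cap B|-N_p(B)$ counts the strict minimizers in $B$ described in part (c) of that lemma. Each set $S$ accounts for at most $\kappa$ of them, and there are at most $nm^{n-1}$ nonempty sets with $|S|<n$. If $|S|=n$, linear dependence gives $x\in Z(\mathbf t)$. Moreover, $u=\sqrt{2f(x)}$ satisfies $|F_m(x,u)-p/m|\le n/m$. Hence $\xi_S\in E_\eta$, which proves (10). □

The main result follows.

**Theorem 3.2.** *Under Assumptions A1–A4, if $p/m\to\tau\in(0,1)$, then*
$$
\lim_{m\to\infty}\frac{|M\cap B|}{m^n}=\lim_{m\to\infty}\frac{N_p(B)}{m^n}=\int_B\rho_\tau(x)\,dx>0. \tag{11}
$$

*Proof.* Fix a small $\eta>0$. For large $m$, inequality (9) applies to $p$ and to every integer $p'$ with $\tau-\eta/2<p'/m\le\tau+\eta/2$. Consequently,
$$
|N_p(B)-N_{p'}(B)|\le4\kappa\,m^nP_m^n(E_\eta).
$$
Since $E_\eta$ is closed, $\limsup_mP_m^n(E_\eta)\le P^n(E_\eta)$. Averaging over $p'$ and using Lemma 3.1, we obtain
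$$
\limsup_{m\to\infty}\left|\frac{N_p(B)}{m^n}-\frac1\eta\int_{\tau-\eta/2}^{\tau+\eta/2}\!\int_B\rho_{\tau'}(x)\,dx\,d\tau'\right|\le4\kappa P^n(E_\eta).
$$
Letting $\eta\to0$ gives the limit of $N_p(B)/m^n$, by Lemma 3.2(a) and the continuity of $\int_B\rho_\tau$. By (10), $|M\cap B|/m^n$ has the same limit. □

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, the following hold.*

*(a) Every $\bar x\in X$ is the limit of strict local minimizers $x^m$ of (1), and $f(x^m)\to q_\tau(\bar x)^2/2$.*

*(b) If $\eta_m\to0$, the proportion of $M\cap B$ within distance $\eta_m$ of any fixed point tends to zero.*

*(c) Among the points of $B$ that have $n+1$ active functions and satisfy $C(0,0)$, the proportion of local minimizers tends to $1/(n+1)$.*

*Proof.* Parts (a) and (b) follow from (11), applied to small boxes, and (6). The points in (c) correspond to the balanced vertices of orders $p,\dots,p+n$. By Lemma 2.2, the local minimizers among them are those of order $p$. By (11), all $n+1$ counts are asymptotically equal. □

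Part (a) answers the question in the introduction. Any necessary condition for local optimality, however strong, is satisfied arbitrarily close to every point of $X$ once $m$ is large.

For independent observations, the identity also gives a rate.

**Theorem 3.3.** *Let Assumptions A1 and A3 hold with $\mathcal T$ compact. If the observations are an independent sample from $P$, $\tau\in(0,1)$ and $p=\tau m+O(\sqrt m)$, then*
$$
m^{-n}|M\cap B|=\int_B\rho_\tau(x)\,dx+O_P(m^{-1/2}).
$$

*Proof.* By Fubini's theorem, we can fix a nonrandom $d$ that has the required properties almost surely.

The members of a bounded definable family that have dimension at most $n-1$ can each be covered by $C\eta^{1-n}$ balls of radius $\eta\le1$, with a common constant $C$ [23, Ch. 5]. This applies to $Z(\mathbf t)$ for almost every $\mathbf t$. The maps $(x,\tau')\mapsto\Phi_{\mathbf t,s}(x,q_{\tau'}(x))$ are Lipschitz for $x\in\bar B$ and $\tau'$ near $\tau$, uniformly in $\mathbf t$. For fixed $\mathbf t$, the responses in $E_\eta$ therefore have volume $O(\eta)$. Since $h$ is bounded, $P^n(E_\eta)=O(\eta)$, and the expectation of $P_m^n(E_\eta)$ is $O(\eta+1/m)$.

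Definable families have finite Vapnik–Chervonenkis dimension [14], so $\varepsilon_m=O_P(m^{-1/2})$ [20]. Take $\eta=C'm^{-1/2}$ with $C'$ large in (9) and (10). Markov's inequality gives
$$
|M\cap B|=\sum_{|S|=n}\Theta(\xi_S)+O_P(m^{n-1/2}).
$$
The sum is $\binom mn$ times a U-statistic with kernel bounded by $\kappa$, whose variance is $O(1/m)$. Thus $m^{-n}|M\cap B|$ is within $O_P(m^{-1/2})$ of a constant, and Theorem 3.2 identifies the constant. □

For linear models, no mass escapes to infinity, and the total mass does not depend on $P$.

**Theorem 3.4.** *Let the hypotheses of Theorem 3.2 hold with $X=\mathbb R^n$ and $y(t,x)=a(t)^Tx$. Suppose that, in each data set, any $n$ of the vectors $a(t_i)$ are linearly independent. Then*
$$
\int_{\mathbb R^n}\rho_\tau(x)\,dx=\frac{(1-\tau)^n}{n!}, \tag{12}
$$
*and the uniform distribution on the set of all local minimizers of (1) converges weakly to the law with density $n!(1-\tau)^{-n}\rho_\tau$.*

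*Proof.* By Lemma 2.2, all local minimizers come from balanced vertices. We first recall how they are counted [9, 13]. Each set of $j\ge n+1$ observations has a unique Chebyshev fit, which is a balanced vertex. A balanced vertex of order $k$ is the fit of exactly $\binom{k-n-1}{j-n-1}$ such sets. Hence
$$
\sum_kN_k(\mathbb R^n)\binom{k-n-1}{j-n-1}=\binom mj,\qquad j=n+1,\dots,m.
$$
This triangular system has the unique solution $N_k(\mathbb R^n)=\binom{m-k+n}{n}$.

Write $\mu(\tau)=\int_{\mathbb R^n}\rho_\tau$. The count and (11) give $\mu(\tau)\le(1-\tau)^n/n!$. Almost every list of $n+1$ observations has exactly one balanced vertex, so the area formula gives
$$
\int_0^1\mu(\tau)\,d\tau=\int_{\mathbb R^n\times(0,\infty)} J=\frac1{(n+1)!}=\int_0^1\frac{(1-\tau)^n}{n!}\,d\tau .
$$
Thus (12) holds for almost every $\tau$. To obtain it for every $\tau$, it suffices to show that $\mu$ is nonincreasing.

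For a set $S$ of $n$ indices, at most one choice of signs makes $d$ a positive combination of the signed gradients. So $S$ has at most one arc, which lies on a ray starting at $(x_S,0)$, where $x_S$ interpolates the observations in $S$. If $x_S\in B$, then $c^-=n$ on that arc. For $n<p<p'$, identity (5) therefore gives
$$
N_p(B)\ge N_{p'}(B)-\#\{S:x_S\notin B\}.
$$
The lists of $n$ observations with a unique interpolant that lies in $B$ form an open set, whose $P^n$-measure tends to one as $B$ increases to $\mathbb R^n$. Dividing by $m^n$, letting $m\to\infty$ and then enlarging $B$, we get $\mu(\tau)\ge\mu(\tau')$ for $\tau<\tau'$. This proves (12).

Weak convergence now follows from (11), (12) and the total count. □

We finally turn to $\delta>0$, where the set of stationary points is larger still.

**Theorem 3.5.** *Let the hypotheses of Theorem 3.2 hold. Let $K\subset X$ be compact, and suppose that for each $x\in K$ the vectors $\nabla y(t,x)$, $t\in\operatorname{supp}\pi$, span $\mathbb R^n$.*

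*(a) For each $\delta>0$ and all large $m$, every point of $K$ satisfies $C(\delta,0)$.*

*(b) For an independent sample from $P$, the same holds almost surely with $\delta=C(\log m)/m$, for a sufficiently large constant $C$.*

*In both cases, Algorithm 2.1 of [2], run with this $\delta$ from a point of $K$, never leaves that point.*

*Proof.* For large $m$ and all $x\in K$, the number $u=\sqrt{2f(x)}$ lies in a fixed interval $[u_1,u_2]\subset(0,\infty)$. Let $\theta=\min\{1,\delta/(u_2+1)\}$. For a unit vector $w$, write $r=y(t,x)-z$ and define
$$
G(x,u,w)=\{(t,z): u<|r|<u+\theta,\ \ r\,\nabla y(t,x)^Tw>0\}.
$$
An observation in this set has its index in $I(x,\delta)$. If $C(\delta,0)$ fails at $x$, the separation theorem therefore gives a $w$ such that $G(x,u,w)$ contains no observation.

The quantity $\gamma_{x,u}\{v:v^Tw>0\}$ is positive by the spanning hypothesis. It is lower semicontinuous in $(x,u,w)$ by Fatou's lemma. Hence it is at least some $c>0$ for $x\in K$ and $u\in[u_1,u_2+1]$. Integrating in $u$ gives $P(G(x,u,w))\ge c\theta$.

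If (a) fails, there is a subsequence with $P_m(G(x_m,u_m,w_m))=0$ and $(x_m,u_m,w_m)\to(x,u,w)$. The inequalities defining $G$ are strict, so the portmanteau theorem gives $P(G(x,u,w))=0$, a contradiction.

For (b), the sets $G$ belong to a definable family, which has finite Vapnik–Chervonenkis dimension $k$. By the $\epsilon$-net theorem [6], the probability that a member of measure at least $c\theta$ misses the sample is $O(m^k2^{-c\theta m/2})$. For large $C$, this is summable in $m$, and the Borel–Cantelli lemma applies.

The algorithm of [2] computes its trial points by minimizing
$$
\max_{i\in I(x^k,\delta)}\nabla f_i(x^k)^T(x-x^k)+\frac\sigma2\|x-x^k\|^2,\qquad\sigma>0 .
$$
If $C(\delta,0)$ holds at $x^k\in X$, the first term is nonnegative. The only minimizer is then $x^k$. □

## 4 Illustration

This section specializes the results to two models. It contains no numerical experiments.

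### 4.1 Gaussian linear regression

Let $y(t,x)=t^Tx$ and $y_i=t_i^Tx^\circ+e_i$, where the $t_i$ and $e_i$ are independent and standard normal. Let $\varphi$ be the standard normal density, and let $\zeta$ be the $\tau$-quantile of $|e_1|$. Put $b=x-x^\circ$ and $\nu=(1+\|b\|^2)^{1/2}$.

Then $q_\tau(x)=\zeta\nu$. The limit of $f$ thus has $x^\circ$ as its only stationary point. At $u=q_\tau(x)$, the measure $\gamma_{x,u}$ is $2\varphi(\zeta)/\nu$ times the normal law with mean $\zeta b/\nu$ and covariance $I-bb^T/\nu^2$. Standardizing in (7), we obtain
$$
\rho_\tau(x)=\frac{(2\varphi(\zeta))^n}{(n+1)\,\nu^{n+1}}\;\mathbb E\big[\operatorname{vol}(\Delta)\,\mathbf 1[\zeta b\in\Delta]\big],
$$
where $\Delta$ is the convex hull of $n+1$ independent standard normal vectors. For $n=1$, the expectation equals $2\varphi(\zeta b)$, and
$$
\rho_\tau(x)=\frac{\exp(-\zeta^2(1+b^2)/2)}{\pi(1+b^2)} .
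$$
In this case, (12) is the classical integral formula for the two-sided Gaussian tail, which gives an independent check of the constants.

For general $n$, let $Q$ be an $n\times n$ standard normal matrix, and let $\omega_n$ be the volume of the unit ball. We have $n!\,\mathbb E\operatorname{vol}(\Delta)\le(n+1)\,\mathbb E|\det Q|$ and $\omega_n\mathbb E|\det Q|\le(2\pi)^{n/2}$. By Theorem 3.4, the limiting proportion of local minimizers within distance $R$ of $x^\circ$ is at most
$$
\left(\frac{2e^{-\zeta^2/2}R}{1-\tau}\right)^n .
$$
For the least median of squares, this is at most $(3.2R)^n$.

### 4.2 Cubic polynomial on a grid

As in [2, §4.3], take $y(t,x)=x_1+x_2t+x_3t^2+x_4t^3$ on $\Omega=[-10,10]^4$, with equally spaced $t_i\in[-1,3.5]$. Suppose that the errors are independent with a common positive, bounded, continuous density. An example is a mixture of a narrow normal law and a wide one representing outliers.

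The observations are not identically distributed, but Assumptions A1–A4 hold almost surely, with $\pi$ uniform. The independence conditions reduce to the nonvanishing of Vandermonde determinants. A vertex is balanced exactly when its five residuals alternate in sign.

When $p/m\to\tau\in(0,1)$, every box $B$ thus contains of the order of $m^4$ strict local minimizers. For fixed $\delta$, all of $\bar B$ eventually satisfies $C(\delta,0)$.

In [2, Table 5], with $\delta=0.1$, the reported number of iterations falls from 65 at $m=10^2$ to 4 at $m=10^6$. This is the behavior that Theorem 3.5 suggests. It does not follow from the theorem, because the errors in that experiment have bounded support.

## 5 Final remarks

Under Assumptions A1–A4, the strict local minimizers of the order-value fitting problem spread over the whole feasible box with a deterministic density. By Corollary 3.1(a), their values approach every value of $q_\tau^2/2$. Local optimality alone therefore does not justify reading the number of outliers from a drop in the computed values. Such a reading depends on the quality of the global search.

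The information that $C(\delta,\epsilon)$ loses can be seen in (7). The mean of the normalized measure $\gamma_{x,q_\tau(x)}$ is $\nabla q_\tau(x)$, as in the quantile sensitivity formula of [11]. The condition $C(\delta,\epsilon)$ tests the convex hull of the nearly active gradients instead of their mean. Conditions that use nearly equal weights, in the spirit of [15], are natural candidates for large $m$.

The results keep $n$ fixed and do not cover errors with bounded support. They also do not say which local minimizer a given method selects when $\delta$ is below the scale of Theorem 3.5(b). These three questions are left for future work.
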